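\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumerate,url}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{An elementary proof of the asymptotic comparison theorem\\ for quantum dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two sequences of pairs of finite-dimensional quantum states whose regularized sandwiched R\'enyi divergences exist and are continuous at order one. We ask for channels that take one sequence to the other, approximately on the first state of each pair and exactly on the second. Buscemi, Sutter and Tomamichel proved that the error can be made exponentially small if the source has the strictly larger relative entropy rate, and that it tends to one exponentially fast if the target does. We give a short, self-contained proof of both statements. We slice the two states of a pair into spectral projectors at a common level and bound the overlap of the slices by one singular value estimate, which works for R\'enyi orders on both sides of one. The proof needs no minimax theorem, no operator monotone functions, no Araki--Lieb--Thirring inequality and no data-processing inequality for R\'enyi divergences. The optimal conversion rate for independent copies follows as a consequence.
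\end{abstract}

\section{Introduction}

A \emph{dichotomy} is an ordered pair of states of the same system. For probability distributions, Blackwell's theorem~\cite{blackwell} says that one dichotomy can be mapped to another exactly when it is at least as useful in every binary decision problem. A similar criterion holds for qubits~\cite{au}, but not for general quantum systems.

The picture becomes simple again if one considers many copies and asks for a channel $\cE$ with $\cE(\sigma_1)=\sigma_2$ but only $\cE(\rho_1)\approx\rho_2$. This approach goes back to Matsumoto~\cite{matsumoto}. Buscemi, Sutter and Tomamichel~\cite{bst} treated all sequences of dichotomies that satisfy a continuity condition on their sandwiched R\'enyi divergences, condition~\eqref{eq:condition} below. They showed that if the two relative entropy rates differ, then the optimal error tends exponentially fast to zero or to one, according to which rate is larger. The case of independent copies was also settled by Wang and Wilde~\cite{ww}.

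The difficulty of this theorem lies in two one-shot facts, which~\cite{bst} imports from other work. The first is the existence of a good test between $\rho$ and $\sigma$. It comes from the trace inequality of Audenaert \emph{et al.}~\cite{chernoff,amv}, or alternatively from Li's construction~\cite{li}. Either way the bound involves the Petz divergence, and the Araki--Lieb--Thirring inequality is used to reach the sandwiched one. The second is the existence of an operator close to $\rho$ and dominated by a multiple of $\sigma$. In~\cite{abjt} this is derived from Sion's minimax theorem, a gentle measurement lemma and R\'enyi data processing. The other established route combines R\'enyi data processing with the Datta--Renner lemma~\cite{dr,book,rld}. For the converse, \cite{bst} imports a further inequality from~\cite{abjt}, between the hypothesis testing divergence and the smooth max-divergence.

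Here we obtain both facts from a single estimate, using none of these theorems. Let $A_x$ and $B_x$ be the spectral projectors of $\rho$ and $t\sigma$ for eigenvalues above~$x$. If $t$ is small, then $A_x$ is on average nearly orthogonal to $B_x$. If $t$ is large, then $A_x$ is on average nearly contained in $B_x$. Both statements follow from the same factorization of a product of two projectors. The first yields the test. The second shows that the operator
\[
\tau=\int_0^\infty B_xA_xB_x\dx\ \le\ \int_0^\infty B_x\dx=t\sigma
\]
is close to $\rho$.

Several of the ideas we use are due to others. The channel that first tests and then prepares is that of~\cite{matsumoto,bst,ww}, and playing a test against a dominated operator is a standard converse technique~\cite{th,abjt}. Our test is Li's~\cite[Section~3.2]{li}; we only replace his Gram--Schmidt analysis by a rank count. Comparing two operators by integrating over a common spectral level is a device of Connes~\cite{connes}, and products of spectral projectors of $\rho$ and $\sigma$ appear in typical-subspace arguments for independent copies~\cite{bs,watrous}. To our knowledge, the operator $\tau$ and the two-sided estimate~\eqref{eq:overlap} are new.

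Section~\ref{sec:prelim} lists the textbook facts that we use. Section~\ref{sec:key} constructs the test and the operator $\tau$, and Section~\ref{sec:oneshot} turns them into bounds on the transformation error. The main results of~\cite{bst}, Theorems~3.4 and~3.6 there, are proved in Section~\ref{sec:asymptotic}. We derive the conversion rate in Section~\ref{sec:rates} and close with some comments in Section~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Hilbert spaces are finite-dimensional and logarithms are binary. For a projector $\Pi$ we write $\Pi^\perp:=\id-\Pi$. A \emph{test} is an operator $Q$ with $0\le Q\le\id$. A \emph{channel} $\cE$ is a completely positive trace-preserving map; its adjoint $\cE^\dagger$ is positive and unital, and so maps tests to tests. A channel is \emph{test-and-prepare} if it has the form $X\mapsto\tr(XQ)\,\xi+\tr\big(X(\id-Q)\big)\,\omega$ for a test $Q$ and states $\xi,\omega$.

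We write $s_1(X)\ge s_2(X)\ge\dots$ for the singular values of $X$, and set $\|X\|:=s_1(X)$ and $\|X\|_p:=(\sum_k s_k(X)^p)^{1/p}$. We use the elementary inequalities~\cite{bhatia}
\begin{align}\label{eq:sv}
s_k(XYZ)\le\|X\|\,s_k(Y)\,\|Z\|\qquad\text{and}\qquad|\tr XY|\le\|X\|\,\|Y\|_1\,.
\end{align}
Errors are measured by $\Delta\in\{T,P\}$, where the trace distance and the purified distance of two states are
\[
T(\rho,\rho'):=\tfrac12\|\rho-\rho'\|_1=\max_{0\le Q\le\id}\tr Q(\rho-\rho')\,,\qquad
P(\rho,\rho'):=\sqrt{1-\big\|\sqrt{\rho}\sqrt{\rho'}\big\|_1^2}\,.
\]
They satisfy $T\le P\le\sqrt{2T}$~\cite{fvdg}.

\subsection{The sandwiched R\'enyi divergence}

As in~\cite{bst}, the second state $\sigma$ of every dichotomy $(\rho,\sigma)$ is assumed invertible (but see Remark~\ref{rem:support}). For $\alpha\in(\frac12,1)\cup(1,\infty)$, the sandwiched R\'enyi divergence~\cite{mdsft,wwy} is
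\[
\tilde D_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\tr\big(\sigma^\beta\rho\,\sigma^\beta\big)^\alpha\,,\qquad\text{where}\quad\beta:=\frac{1-\alpha}{2\alpha}\,.
\]
At $\alpha=1$ it is defined to be the relative entropy $D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$. All our error bounds are expressed, for a threshold $t>0$, through
\begin{align}\label{eq:eps}
\eps_\alpha(t;\rho\|\sigma):=\frac{2\alpha}{2\alpha-1}\,\big\|\rho^{1/2}(t\sigma)^\beta\big\|_{2\alpha}
=\frac{2\alpha}{2\alpha-1}\,2^{\,\beta\,(\log t-\tilde D_\alpha(\rho\|\sigma))}\,.
\end{align}
The second equality just restates the definition of $\tilde D_\alpha$. Section~\ref{sec:main} uses no other property of this divergence.

\section{Conditions for transforming dichotomies}
\label{sec:main}

\subsection{Testing and smoothing from one estimate}
\label{sec:key}

\begin{lemma}\label{lem:key}
Let $(\rho,\sigma)$ be a dichotomy and let $t>0$.
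\begin{enumerate}[(i)]
\item For $\alpha\in(\frac12,1)$ there is a projector $\Pi$ with $\tr\sigma\Pi\le1/t$ and $\tr\rho\,\Pi^\perp\le\eps_\alpha(t;\rho\|\sigma)$.
\item For $\alpha>1$ there is an operator $0\le\tau\le t\sigma$ with $\tr\tau\le1$ and $\|\rho-\tau\|_1\le2\eps_\alpha(t;\rho\|\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ have eigenvalues $p_1\ge p_2\ge\dots$ and corresponding orthonormal eigenvectors $u_k$. For $x\ge0$, let $A_x$ and $B_x$ be the spectral projectors of $\rho$ and $t\sigma$, respectively, for the interval $(x,\infty)$. They are decreasing step functions of $x$, and
\[
\rho=\int_0^\infty A_x\dx\,,\qquad t\sigma=\int_0^\infty B_x\dx\,.
\]
Put $C_x:=B_x$ if $\alpha<1$ and $C_x:=B_x^\perp$ if $\alpha>1$. Since $\beta>0$ in the first case and $\beta<0$ in the second, we have $\|(t\sigma)^{-\beta}C_x\|\le x^{-\beta}$ for $x>0$ in both. Also $\|A_x\rho^{-1/2}\|\le x^{-1/2}$, with the inverse taken on the support of $\rho$. Now factorize
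\[
A_xC_x=\big(A_x\rho^{-1/2}\big)\,K\,\big((t\sigma)^{-\beta}C_x\big)\,,\qquad K:=\rho^{1/2}(t\sigma)^\beta\,.
\]
As $\frac12+\beta=\frac1{2\alpha}$, inequality~\eqref{eq:sv} gives $s_k(A_xC_x)\le x^{-\frac1{2\alpha}}s_k(K)$. Moreover $s_k(A_xC_x)=0$ for $x\ge p_k$, because then $\rank A_x<k$. Hence
\begin{align}\label{eq:overlap}
\int_0^\infty\!\|A_xC_x\|_1\dx
\le\sum_ks_k(K)\int_0^{p_k}\!x^{-\frac1{2\alpha}}\dx
=\frac{2\alpha}{2\alpha-1}\sum_ks_k(K)\,p_k^{1-\frac1{2\alpha}}
\le\eps_\alpha(t;\rho\|\sigma)\,,
\end{align}
where the last step is H\"older's inequality for sums together with $\sum_kp_k=1$.

(i) Let $\Pi$ project onto the span of the vectors $w_k:=B_{p_k}^\perp u_k$, and fix $x>0$. If $p_k\le x$, then $B_xw_k=0$. So the range of the contraction $B_x\Pi$ is spanned by the vectors $B_xw_k$ with $p_k>x$, and
\[
\tr B_x\Pi\le\rank(B_x\Pi)\le\#\{k:p_k>x\}=\tr A_x\,.
\]
If $p_k>x$, then $\|\Pi^\perp u_k\|\le\|u_k-w_k\|=\|B_{p_k}u_k\|\le\|B_xu_k\|$. Squaring and summing over these $k$ gives
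\[
\tr A_x\Pi^\perp\le\tr A_xB_x\le\|A_xB_x\|_1\,.
\]
Integrating the last two displays over $x$ and using~\eqref{eq:overlap} yields the two claims.

(ii) Let $\tau:=\int_0^\infty B_xA_xB_x\dx$. From $0\le B_xA_xB_x\le B_x$ we get $0\le\tau\le t\sigma$, and from $\tr B_xA_xB_x\le\tr A_x$ we get $\tr\tau\le1$. Finally,
\[
A_x-B_xA_xB_x=B_x^\perp A_x+B_xA_xB_x^\perp\,,
\]
and each term on the right has trace norm at most $\|A_xB_x^\perp\|_1$. Integrating and using~\eqref{eq:overlap} gives the bound on $\|\rho-\tau\|_1$.
\end{proof}

\subsection{Error bounds for approximate transformations}
\label{sec:oneshot}

To build a channel, we test the source and smooth the target. To rule one out, we smooth the source and test the target.

\begin{lemma}\label{lem:oneshot}
Let $(\rho_1,\sigma_1)$ and $(\rho_2,\sigma_2)$ be dichotomies, and let $\frac12<\alpha<1<\alpha'$.
\begin{enumerate}[(i)]
\item For every $t>0$ there is a test-and-prepare channel $\cE$ with $\cE(\sigma_1)=\sigma_2$ and
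\[
T\big(\cE(\rho_1),\rho_2\big)\le\eps_\alpha(t;\rho_1\|\sigma_1)+2\eps_{\alpha'}(t;\rho_2\|\sigma_2)\,.
\]
\item For all $t_1,t_2>0$, every channel $\cE$ with $\cE(\sigma_1)=\sigma_2$ satisfies
\[
1-T\big(\cE(\rho_1),\rho_2\big)\le\frac{t_1}{t_2}+2\eps_{\alpha'}(t_1;\rho_1\|\sigma_1)+\eps_\alpha(t_2;\rho_2\|\sigma_2)\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\Pi$ for $(\rho_1,\sigma_1)$ and $\tau$ for $(\rho_2,\sigma_2)$ from Lemma~\ref{lem:key}, both at threshold~$t$. Put $q:=\tr\sigma_1\Pi$ and $c:=\tr\tau\le1$. Since $q\tau\le\sigma_2$, we can write $\sigma_2-q\tau=(1-qc)\,\omega$ for some state $\omega$. Then
\[
\cE(X):=\tr(X\Pi)\,\tau+\tr\big(X(\id-c\,\Pi)\big)\,\omega
\]
is a test-and-prepare channel, with test $c\,\Pi$, and $\cE(\sigma_1)=\sigma_2$. With $\eta:=\tr\rho_1\Pi^\perp$ we have $\cE(\rho_1)\ge(1-\eta)\tau$. Hence every test $Q$ satisfies
\[
\tr Q\big(\rho_2-\cE(\rho_1)\big)\le\eta\tr Q\tau+\tr Q(\rho_2-\tau)\le\eta+\|\rho_2-\tau\|_1\,,
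\]
and Lemma~\ref{lem:key} bounds the two terms on the right.

(ii) Take $\tau$ for $(\rho_1,\sigma_1)$ at threshold $t_1$, and $\Pi$ for $(\rho_2,\sigma_2)$ at threshold $t_2$. The test $Q:=\cE^\dagger(\Pi)$ satisfies $\tr Q\tau\le t_1\tr Q\sigma_1=t_1\tr\Pi\sigma_2\le t_1/t_2$. Since $T(\cE(\rho_1),\rho_2)\ge\tr\Pi\big(\rho_2-\cE(\rho_1)\big)$, we obtain
\[
1-T\big(\cE(\rho_1),\rho_2\big)\le\tr Q\rho_1+\tr\rho_2\Pi^\perp\le\frac{t_1}{t_2}+\|\rho_1-\tau\|_1+\tr\rho_2\Pi^\perp\,,
\]
and Lemma~\ref{lem:key} bounds the last two terms.
\end{proof}

\subsection{Conditions for asymptotic transformations}
\label{sec:asymptotic}

For $i\in\{1,2\}$, let $\{(\rho_i^n,\sigma_i^n)\}_{n\in\N}$ be a sequence of dichotomies on spaces of arbitrary finite dimensions. The hypothesis of~\cite{bst} is that
\begin{align}\label{eq:condition}
\lambda_i(\alpha):=\lim_{n\to\infty}\frac1n\tilde D_\alpha(\rho_i^n\|\sigma_i^n)\quad\text{exists for $\alpha$ near $1$ and is continuous at $\alpha=1$.}
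\end{align}
We write $\lambda_i:=\lambda_i(1)$ for the relative entropy rates.

Say that a nonnegative sequence $a_n$ is \emph{exponentially small} if, for some $\gamma>0$, we have $a_n\le2^{-\gamma n}$ for all large $n$. This property is preserved by sums and square roots. By~\eqref{eq:eps}, for every real $r$ and every $\alpha\ne1$ near $1$,
\begin{align}\label{eq:exponent}
\lim_{n\to\infty}\frac1n\log\eps_\alpha(2^{nr};\rho_i^n\|\sigma_i^n)=\frac{1-\alpha}{2\alpha}\big(r-\lambda_i(\alpha)\big)\,.
\end{align}
If $r\ne\lambda_i$, then $r-\lambda_i(\alpha)$ has the sign of $r-\lambda_i$ once $\alpha$ is close enough to $1$. Therefore
\begin{align}\label{eq:small}
\eps_\alpha(2^{nr};\rho_i^n\|\sigma_i^n)\ \text{ is exponentially small for some }
\begin{cases}\alpha\in(\frac12,1)&\text{if }r<\lambda_i\,,\\ \alpha>1&\text{if }r>\lambda_i\,.\end{cases}
\end{align}

\begin{theorem}[Achievability]\label{th:main}
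Assume~\eqref{eq:condition} and $\lambda_1>\lambda_2$. Then there are $\gamma>0$, $n_0\in\N$ and test-and-prepare channels $\cE_n$ such that $\cE_n(\sigma_1^n)=\sigma_2^n$ for all $n\in\N$ and
\[
\Delta\big(\cE_n(\rho_1^n),\rho_2^n\big)\le2^{-\gamma n}\qquad\text{for all }n\ge n_0\,.
\]
\end{theorem}

\begin{proof}
Choose $r$ with $\lambda_2<r<\lambda_1$. For each $n$, apply Lemma~\ref{lem:oneshot}(i) with $t=2^{nr}$ and with the orders $\alpha,\alpha'$ supplied by~\eqref{eq:small}. Both terms in the bound on $T$ are exponentially small, and hence so is $\Delta\le\sqrt{2T}$.
\end{proof}

\begin{theorem}[Strong converse]\label{th:converse}
Assume~\eqref{eq:condition} and $\lambda_1<\lambda_2$. Then there are $\gamma>0$ and $n_0\in\N$ such that, for all $n\ge n_0$, every channel $\cE_n$ with $\cE_n(\sigma_1^n)=\sigma_2^n$ satisfies
\[
\Delta\big(\cE_n(\rho_1^n),\rho_2^n\big)\ge1-2^{-\gamma n}\,.
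\]
\end{theorem}

\begin{proof}
Choose $r_1,r_2$ with $\lambda_1<r_1<r_2<\lambda_2$. Apply Lemma~\ref{lem:oneshot}(ii) with $t_i=2^{nr_i}$ and with the orders supplied by~\eqref{eq:small}. The three terms in the bound on $1-T$ are exponentially small and do not depend on $\cE_n$. The claim follows because $\Delta\ge T$.
\end{proof}

\begin{remark}\label{rem:support}
In this section, invertibility of $\sigma$ enters only in Lemma~\ref{lem:key}, and it can be dropped there. For $\alpha<1$, take $(t\sigma)^{-\beta}$ on the support of $\sigma$. For $\alpha>1$, restrict to the support of $\sigma$ if it contains that of $\rho$. Otherwise $\tilde D_\alpha=\infty$ by convention, so $\eps_\alpha=\infty$ and $\tau=0$ will do.
\end{remark}

\section{Rates for transforming independent copies}
\label{sec:rates}

We now recover~\cite[Theorem~4.1]{bst}, which was also obtained in~\cite{ww}. Fix dichotomies $(\rho_1,\sigma_1)$ and $(\rho_2,\sigma_2)$ and an error $\eps\in(0,1)$. Let $\hat R^{\eps,\Delta}(n)$ be the supremum of $m/n$ over all integers $m\ge0$ for which some channel $\cE$ satisfies
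\begin{align}\label{eq:copies}
\cE(\sigma_1^{\otimes n})=\sigma_2^{\otimes m}\qquad\text{and}\qquad\Delta\big(\cE(\rho_1^{\otimes n}),\rho_2^{\otimes m}\big)\le\eps\,.
\end{align}
To verify~\eqref{eq:condition} in this setting we use two standard facts~\cite{mdsft,wwy}: $\tilde D_\alpha$ is additive under tensor products, and $\tilde D_\alpha(\rho\|\sigma)\to D(\rho\|\sigma)$ as $\alpha\to1$ for a fixed dichotomy.

\begin{theorem}\label{th:rates}
For all dichotomies with invertible $\sigma_1,\sigma_2$, all $\eps\in(0,1)$ and $\Delta\in\{T,P\}$,
\[
\lim_{n\to\infty}\hat R^{\eps,\Delta}(n)=\frac{D(\rho_1\|\sigma_1)}{D(\rho_2\|\sigma_2)}\,,
\]
where the ratio is read as $+\infty$ if the denominator vanishes.
\end{theorem}

\begin{proof}
If the denominator vanishes, then $\rho_2=\sigma_2$ and a constant channel satisfies~\eqref{eq:copies} for any $m$. Otherwise fix $R>0$ and put $m_n:=\lceil Rn\rceil$. The sequences $(\rho_1^{\otimes n},\sigma_1^{\otimes n})$ and $(\rho_2^{\otimes m_n},\sigma_2^{\otimes m_n})$ satisfy~\eqref{eq:condition}, with $\lambda_1=D(\rho_1\|\sigma_1)$ and $\lambda_2=R\,D(\rho_2\|\sigma_2)$.

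If $R$ is below the ratio, Theorem~\ref{th:main} gives $\hat R^{\eps,\Delta}(n)\ge R$ for large $n$. If $R$ is above it, Theorem~\ref{th:converse} excludes $m=m_n$ in~\eqref{eq:copies} for large $n$. This also excludes every $m>m_n$, since discarding output copies does not increase $\Delta$. Hence $0\le\hat R^{\eps,\Delta}(n)<R$ for large $n$. Letting $R$ approach the ratio completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof is short because the operator $K=\rho^{1/2}(t\sigma)^\beta$, whose singular values define the sandwiched divergence, is itself the middle factor of $A_xC_x$. No second divergence has to be introduced and compared with the one in the hypothesis. The sign of $\beta$ alone decides whether the estimate produces a test or a smoothing.

We have not tried to optimize Lemma~\ref{lem:key}, and sharper one-shot inequalities are available~\cite{rld,gour}. This costs nothing in Theorems~\ref{th:main} and~\ref{th:converse}, which, like the originals, assert the existence of a positive exponent. Explicit exponents can still be read off from~\eqref{eq:exponent}. For example, suppose that $\delta\in(0,\frac12)$ and $\kappa>0$ satisfy $\lambda_1(1-\delta)\ge\lambda_2(1+\delta)+\kappa$, with both rates finite. Then the choice $\alpha=1-\delta$, $\alpha'=1+\delta$ and $r=\lambda_2(1+\delta)+\kappa(1+\delta)/2$ gives Theorem~\ref{th:main} in trace distance for every $\gamma<\kappa\delta/4$. This range includes the value $\kappa\delta/8$ chosen in the proof in~\cite{bst}. We make no claim about optimal exponents or about the boundary case $\lambda_1=\lambda_2$.

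\end{document}
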